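# Tropical Bisectors and Polynomial-Time Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Wang and Yoshida solved the hard-margin tropical support vector machine when each class stays in one sector. Without this assumption their method needs exponentially many linear programs, and faster methods rely on mean payoff games, for which no polynomial algorithm is known. In this paper we show that the general learning problem can be solved in strongly polynomial time under every distribution. The learner is improper, and it certifies the same robustness radius as the target. The result extends to intersections of constantly many tropical halfspaces, to tropical and $\ell_\infty$ classifiers with constantly many prototypes per class, and to $\ell_\infty$-distance networks of constant depth whose first layer has constant width. The proof finds a large part of the sample inside one linear cell of a tropical bisector without knowing the bisector. We then show that proper learning is NP-hard for two tropical prototypes, and that an unbounded number of prototypes is cryptographically hard.

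## 1. Introduction

Several classifiers built from maxima and translations come with a certificate of adversarial robustness. Examples are tropical support vector machines (SVMs) [11, 20], $\ell_\infty$-distance networks [22, 23] and tropical embedding layers [17]. Their scores are Lipschitz by construction, so a large gap between the two best scores rules out nearby adversarial examples. Training them is less well understood. Their gradients are sparse, and the smoothings used in practice have no guarantee of success [23].

The basic example is the tropical SVM. A vector $\omega\in\mathbb R^d$ divides $\mathbb R^d$ into the sectors
$$
\{x : x_i+\omega_i> x_j+\omega_j \text{ for all } j\ne i\},\qquad i=1,\dots,d,
$$
and each sector carries a label. Neither $\omega$ nor the labels of the sectors are known. Tang, Wang and Yoshida solve the case in which each class stays in one sector. For general separable data they need a number of linear programs exponential in the sample size [20, Remark 4.13]. This leaves the following problem open.

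> Can tropically separable data be learned in polynomial time, with no assumption on the sectors or on the distribution?

Once the sectors are labelled, the constraints on $\omega$ are tropical linear inequalities, and solving such systems is equivalent to solving mean payoff games [1]. This connection gives pseudo-polynomial algorithms for tropical regression [2] and tropical SVMs [3]. The best general bound for these games is quasipolynomial [15]. Exponentiating the coordinates turns a tropical halfspace into an ordinary one, but produces numbers of exponential length. To our knowledge, no polynomial-time distribution-free learner was known for one tropical halfspace, even with unrestricted hypotheses.

Our starting point is the work of Grindstaff, Lindberg, Schkoda, Sorea and Yoshida [12]. They split the bisector of two points in the tropical metric according to the four indices $(i,j,k,\ell)$ that attain the maxima and minima in the two distances. Each quadruple gives a linear system, so there are only $O(d^4)$ pieces. They use this to study a classifier whose parameters are given. We use it when the parameters are unknown. From an unlabelled sample we compute $d^4$ subsets, each with a $d^{-4}$ fraction of the points, such that *for every pair of prototypes* one subset shares a single quadruple.

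This answers the question above affirmatively, for a much larger family of models and with no loss of certified radius (Theorem 4.2 and Corollary 4.3). We extend the result to deep $\ell_\infty$-distance networks (Theorem 4.4) and to label noise (Theorem 4.5). The output is a two-layer max–min network for each pair of classes. It is not a single tropical hyperplane, and we obtain no new algorithm for mean payoff games. We conclude with two lower bounds (Theorems 4.6 and 4.8), which show that the larger hypothesis class and the bound on the number of prototypes are both needed.

Several ingredients have precedents. Lemma 3.1 is a tropical counterpart of the Forster transforms used to learn halfspaces in [7, 8]. Its assignment problem is the one that computes tropical medians in [5], and its proof is the usual cycle argument for optimal transport. Lemma 3.4 is a variant of the max–min representation of piecewise linear functions [16]. Greedy covering as a learning method goes back to [4], and was applied to unions of boxes in [13].

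## 2. Background

### 2.1. Tropical architectures

We write $[n]=\{1,\dots,n\}$ and $\|v\|_{\rm tr}=\max_i v_i-\min_i v_i$. The tropical distance between $x$ and $w$ is $\|x-w\|_{\rm tr}$.

**Definition 2.1 (Tropical Architecture).** An architecture on $\mathbb R^d$ has *gates* $z_1,\dots,z_K$. Gate $g$ has $n_g$ *wires* $\ell_{g1},\dots,\ell_{gn_g}$, which are known linear forms in $x,z_1,\dots,z_{g-1}$. It computes
$$
z_g(x)=\max_{i\in[n_g]}\{\ell_{gi}(x)+\theta_{gi}\},
$$
where $\ell(x)$ abbreviates $\ell(x,z_1(x),z_2(x),\dots)$. The *offsets* $\theta_{gi}\in\mathbb R\cup\{-\infty\}$ are unknown, and each gate has at least one finite offset. A wire is *active* at $x$ if it attains the maximum. The *scores* $f_1,\dots,f_C$ are known linear forms in $x,z_1,\dots,z_K$.

A form $F$ *depends* on a gate if that gate occurs in $F$, or in a wire of a gate on which $F$ depends. Let $N(F)$ be the product of $n_g$ over these gates, and put
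$$N=\max_{c\neq c'}N(f_c-f_{c'}).$$

**Definition 2.2 (Slopes).** For $F=\lambda(x)+\sum_h\alpha_hz_h$ with $\lambda$ linear, define sets of linear functionals recursively by
$$
\Sigma(F)=\Big\{\lambda+\sum_h\alpha_h\psi_h:\ \psi_h\in\Sigma(z_h)\Big\},\qquad \Sigma(z_g)=\bigcup_i\Sigma(\ell_{gi}).
$$
We fix a finite set $\Psi=-\Psi$ of linear functionals that contains $\Sigma(f_c-f_{c'})$ for all $c\ne c'$. It defines the seminorm $\|v\|_\Psi=\max_{\psi\in\Psi}\psi(v)$.

**Example 2.3.** The following models are tropical architectures.

(a) A tropical SVM has scores $f_c=\max_i(x_i+\theta_{ci})$, where $\theta_{ci}=\omega_i$ if sector $i$ has label $c$, and $\theta_{ci}=-\infty$ otherwise.

(b) A tropical halfspace is a set $\{z>z'\}$, where $z,z'$ are gates with wires $x_1,\dots,x_d$. An intersection of $r$ of them has scores $f_1=0$ and $f_2=\max_{s\le r}(z'_s-z_s)$.

(c) A classifier with $r$ prototypes per class has scores $f_c=\max_{s\le r}(-\|x-w_{cs}\|)$. A tropical distance is a sum of two gates with $d$ wires each, and an $\ell_\infty$ distance is one gate with $2d$ wires. The tropical case with $r=1$ is the embedding layer of [12, 17], applied to fixed features.

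| Model | $N\le$ | $\Psi$ | $\Vert\cdot\Vert_\Psi$ |
|---|---|---|---|
| Tropical SVM | $d^2$ | $x_i-x_j$ | $\Vert\cdot\Vert_{\rm tr}$ |
| $r$ tropical halfspaces | $rd^{2r}$ | $x_i-x_j$ | $\Vert\cdot\Vert_{\rm tr}$ |
| $r$ tropical prototypes per class | $r^2d^{4r}$ | $x_i-x_j-x_k+x_\ell$ | $2\Vert\cdot\Vert_{\rm tr}$ |
| $r$ $\ell_\infty$ prototypes per class | $r^2(2d)^{2r}$ | $\pm x_i\pm x_j$ | $2\Vert\cdot\Vert_\infty$ |

An *$\ell_\infty$-distance network* [22] has layers of neurons $u\mapsto\|u-w\|_\infty+b$, where $u$ is the output of the previous layer. Each neuron is a gate with wires $\pm u_i$, so the set $\Psi$ in the last row applies at every depth.

### 2.2. Certified learning

The *margin* of an example $(x,y)\in\mathbb R^d\times[C]$ is $\min_{c\ne y}(f_y-f_c)(x)$. We will see that each $f_y-f_c$ is 1-Lipschitz for $\|\cdot\|_\Psi$. A margin above $\gamma$ therefore certifies the label against every perturbation $v$ with $\|v\|_\Psi\le\gamma$. For $\ell_\infty$-distance networks this is the certificate used in [22, 23].

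**Definition 2.4 (Realizability).** Let $\gamma\ge0$. A distribution on $\mathbb R^d\times[C]$ is *$\gamma$-realizable* if, for some offsets, the margin exceeds $\gamma$ almost surely.

For $\gamma=0$ this allows arbitrarily small margins.

**Definition 2.5 (Certified Classifier).** A *certified classifier* is a tuple $(g_1,\dots,g_C)$ of functions that are 1-Lipschitz for $\|\cdot\|_\Psi$ and of which at most one is positive at any point. We allow the constant functions $\pm\infty$. The classifier predicts $\arg\max_c g_c(x)$, and its *certified error at radius $\gamma$* is $\Pr[g_y(x)\le\gamma]$.

If $g_y(x)>\gamma$, then the prediction is $y$ on the whole ball of radius $\gamma$ around $x$. So the certified error bounds the error under every attack of that size.

## 3. Combinatorics of tropical cells

In this section we locate a cell of an unknown network. Sets of sample points are counted with multiplicity.

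Fix the offsets. We call a set $G\subset\mathbb R^d$ *coherent for $F$* if every gate on which $F$ depends has a wire that is active at all points of $G$. When $F$ is a difference of two tropical distances, this says that the points of $G$ share one of the quadruples of [12].

We begin with a single gate.

**Lemma 3.1.** *Let $S$ be a finite nonempty set and let $v:S\to\mathbb R^n$. With $O((n|S|)^3)$ additions and comparisons, one can compute subsets $S_1,\dots,S_n\subseteq S$, each of size at least $|S|/n$, with the following property. For every $\theta\in(\mathbb R\cup\{-\infty\})^n$ with a finite entry, there is an index $i$ such that*
$$
v_i(x)+\theta_i=\max_j\,\{v_j(x)+\theta_j\}\qquad\text{for all }x\in S_i .
$$

*Proof.* Make $n$ copies of each point, and take $n$ bins with $|S|$ places each. Putting a copy of $x$ in bin $i$ earns $v_i(x)$. Compute an assignment of maximum total value, which takes cubic time [9]. Let $S_i$ be the set of points with a copy in bin $i$. Each point has only $n$ copies, so $|S_i|\ge|S|/n$.

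Suppose that the conclusion fails for some $\theta$. Then for every $i$ there are $x^i\in S_i$ and $\pi(i)\in[n]$ with
$$
v_{\pi(i)}(x^i)+\theta_{\pi(i)}>v_i(x^i)+\theta_i. \tag{1}
$$
The map $\pi$ has a cycle $Z$. By (1), $\theta$ is finite on the image of $\pi$, and hence on $Z$. For each $i\in Z$, move a copy of $x^i$ from bin $i$ to bin $\pi(i)$. Every bin keeps its size, and the total value changes by
$$
\sum_{i\in Z}\big(v_{\pi(i)}(x^i)-v_i(x^i)\big)>\sum_{i\in Z}(\theta_i-\theta_{\pi(i)})=0 .
$$
This contradicts optimality. ∎

**Example 3.2.** For $n=2$, the assignment splits $S$ at the median of $v_1-v_2$. If $\theta_2-\theta_1$ is at most the median, the first wire is active on the upper half. Otherwise the second wire is active on the lower half. We do not know which case holds, but we can try both halves.

On a coherent set, every gate is a known linear function plus an unknown constant. The constants can be absorbed into the offsets of the next gate, so Lemma 3.1 can be iterated.

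**Lemma 3.3.** *Let $F$ be a form and let $S\subset\mathbb R^d$ be finite and nonempty. With at most $K\cdot N(F)$ applications of Lemma 3.1, one can compute a list of $N(F)$ subsets $G\subseteq S$, each of size at least $|S|/N(F)$. Each comes with linear functionals $\lambda_g$, one for each gate on which $F$ depends. For every choice of offsets, some $G$ in the list is coherent for $F$, and each $z_g-\lambda_g$ is constant on that $G$.*

*Proof.* Discard the gates on which $F$ does not depend, and renumber the others in order. We build a tree with root $S$. A node at depth $g-1$ holds a set $G$ and functionals $\lambda_1,\dots,\lambda_{g-1}$. Apply Lemma 3.1 to $G$ and
$$
v_i(x)=\ell_{gi}\big(x,\lambda_1(x),\dots,\lambda_{g-1}(x)\big),\qquad i\in[n_g].
$$
The $i$th child holds the $i$th subset, the inherited functionals, and $\lambda_g=v_i$. The leaves form the list. Their number and sizes are as claimed, and the construction does not use the offsets.

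Now fix the offsets. Call a node at depth $g$ *good* if, for each $h\le g$, gate $h$ has a wire active on its whole set and $z_h-\lambda_h$ is constant there. The root is good. On the set $G$ of a good node at depth $g-1$ we have
$$
\ell_{gi}(x)+\theta_{gi}=v_i(x)+\theta'_i ,
$$
where $\theta'_i$ does not depend on $x\in G$ and is finite exactly when $\theta_{gi}$ is. By Lemma 3.1, there is an $i$ such that wire $i$ is active on the whole $i$th child. On that child $z_g-\lambda_g=\theta_i'$, so the child is good. By induction there is a good leaf. ∎

So far we control $F$ only on a coherent set. The next lemma compares such a set with an arbitrary point, using one slope for the whole set.

**Lemma 3.4.** *Let $G$ be coherent for $F$ and let $p\in\mathbb R^d$. There are $\psi^-,\psi^+\in\Sigma(F)$ such that*
$$
\psi^-(x-p)\le F(x)-F(p)\le\psi^+(x-p)\qquad\text{for all }x\in G. \tag{2}
$$

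*Proof.* Suppose that (2) holds for the gates occurring in a form $\lambda+\sum_h\alpha_hz_h$. Then it holds for the form. For the upper bound, use the upper slope of $z_h$ when $\alpha_h>0$ and its lower slope when $\alpha_h<0$. For the lower bound, do the opposite.

It remains to prove (2) for each gate $z_g$ on which $F$ depends. By induction, we may assume it for the wires of $z_g$. Let wire $i$ be active on $G$ and let wire $j$ be active at $p$. Both have finite offsets. Since $z_g(p)\ge\ell_{gi}(p)+\theta_{gi}$ and $z_g(x)\ge\ell_{gj}(x)+\theta_{gj}$, we get
$$
\ell_{gj}(x)-\ell_{gj}(p)\le z_g(x)-z_g(p)\le\ell_{gi}(x)-\ell_{gi}(p)\qquad\text{for all }x\in G.
$$
Take the lower slope of $\ell_{gj}$ and the upper slope of $\ell_{gi}$. Both belong to $\Sigma(z_g)$. ∎

A single point is always coherent, so Lemma 3.4 also proves the Lipschitz bound stated in Section 2.2.

For a finite nonempty set $G$, define
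$$
h_G(p)=\min_{\psi\in\Psi}\Big(\psi(p)-\min_{x\in G}\psi(x)\Big).
$$
This function is computed from $G$ alone. The following theorem collects what the learner needs.

**Theorem 3.5.** *Let $F=f_c-f_{c'}$ with $c\ne c'$.*

*(a) For every finite nonempty $G$, the function $h_G$ is 1-Lipschitz for $\|\cdot\|_\Psi$ and nonnegative on $G$.*

*(b) If $G$ is coherent for $F$, then $h_G(p)\le F(p)-\min_{x\in G}F(x)$ for all $p\in\mathbb R^d$.*

*(c) From any finite nonempty $S$, one can compute at most $N$ subsets of size at least $|S|/N$ such that, for every choice of offsets, one of them is coherent for $F$.*

*Proof.* Part (a) holds because $|\psi(v)|\le\|v\|_\Psi$ for every $\psi\in\Psi$. Part (c) is Lemma 3.3. For (b), take $\psi^+$ from Lemma 3.4 and let $x$ minimize $\psi^+$ on $G$. Then
$$
h_G(p)\le\psi^+(p)-\psi^+(x)\le F(p)-F(x)\le F(p)-\min_GF .\qquad∎
$$

## 4. Robust learning

We now turn Theorem 3.5 into a learning algorithm. After extending it to deep networks and noisy labels, we explain which of its restrictions cannot be removed.

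### 4.1. The algorithm

The input is a sample of $m\ge 2$ labelled points. For each ordered pair $(c,c')$ of distinct labels in the sample, let $A$ and $B$ be the points with labels $c$ and $c'$. Start with $U=A$, and repeat the following steps until $U$ is empty.

1. Compute the list of Theorem 3.5(c) for $U$ and $F=f_c-f_{c'}$.
2. Choose $G$ in the list to minimize $\max_{p\in B}h_G(p)$.
3. Remove $G$ from $U$.

Let $H_{cc'}$ be the maximum of the chosen functions $h_G$. Output
$$
g_c=\tfrac12\min_{c'\ne c}\,(H_{cc'}-H_{c'c}),
$$
where $c'$ ranges over the labels in the sample. An empty minimum is $+\infty$, and $g_c=-\infty$ for absent labels. The algorithm is not given the margin.

**Lemma 4.1.** *Each loop ends within $T=\lfloor N\ln m\rfloor+1$ rounds, and the output is a certified classifier. If some offsets give margin at least $\mu>0$ on the whole sample, then $g_y(x)\ge\mu$ for every sample point $(x,y)$.*

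*Proof.* After $t$ rounds we have $|U|\le me^{-t/N}$, which is less than 1 at $t=T$. By Theorem 3.5(a), each $H_{cc'}$ is 1-Lipschitz, and hence so is each $g_c$. For distinct labels in the sample, the definition gives $g_c+g_{c'}\le0$. Thus at most one $g_c$ is positive at any point.

Under the margin assumption, $F\ge\mu$ on $A$ and $F\le-\mu$ on $B$. In every round the list contains a coherent set $G\subseteq A$, and Theorem 3.5(b) gives $h_G\le-2\mu$ on $B$. The set chosen in step 2 satisfies the same bound, whether or not it is coherent. The chosen sets cover $A$, so
$$
H_{cc'}\ge0\ \text{ on }A,\qquad H_{cc'}\le-2\mu\ \text{ on }B .
$$
Applying this to both $(y,c')$ and $(c',y)$ gives $H_{yc'}(x)-H_{c'y}(x)\ge2\mu$ at every sample point $(x,y)$. ∎

We can now prove the main theorem.

**Theorem 4.2.** *Fix a tropical architecture and put $s_0=C^2N|\Psi|$. For $\varepsilon,\delta\in(0,1)$, a sample of*
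$$
m=O\!\left(\frac{s_0\log^2(s_0/\varepsilon)+\log(1/\delta)}{\varepsilon}\right)
$$
*independent examples suffices for the following. For every $\gamma\ge0$ and every $\gamma$-realizable distribution, with probability at least $1-\delta$ the output has certified error at most $\varepsilon$ at radius $\gamma$. The number of arithmetic operations is polynomial in $m$, $N$, $|\Psi|$ and the size of the architecture.*

*Proof.* Almost surely the least margin on the sample exceeds $\gamma$. By Lemma 4.1, the output then satisfies $g_y(x)>\gamma$ on the whole sample.

We use the compression argument of Littlestone and Warmuth [14]. Each $h_G$ is determined by one minimizer in $G$ for each $\psi\in\Psi$. Thus the output is determined by an array indexed by $(c,c',t,\psi)$ with $t\le T$, whose entries are sample indices or blanks. If only one label occurs, we record one example in an unused entry. The array has $s=C^2T|\Psi|=O(s_0\log m)$ entries, so there are at most $(m+1)^s$ arrays.

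Fix an array. The classifier it describes depends on at most $s$ examples and is independent of the others. If its certified error exceeds $\varepsilon$, the probability that it certifies all the others is at most $e^{-\varepsilon(m-s)}$. The failure probability is therefore at most
$$(m+1)^se^{-\varepsilon(m-s)},$$
which is at most $\delta$ for the stated $m$.

The algorithm computes at most $C^2T$ lists. Each needs at most $KN$ assignment problems of size at most $m\max_gn_g$, and the evaluation of at most $N$ functions $h_G$ on the sample. ∎

The operation count does not depend on the offsets, the margin or the size of the coordinates. The algorithm only evaluates known linear forms, solves assignment problems and compares the results. For the models of Example 2.3 with fixed $r$, it is therefore strongly polynomial on rational inputs.

**Corollary 4.3.** *For fixed $r$ and any number of classes, the models of Example 2.3 are learnable in polynomial time, under every distribution, at the radius certified by the target.*

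*In particular, two-class tropically separable data can be learned from $\tilde O(d^4/\varepsilon)$ examples with no assumption on the sectors. On every finite tropically separable sample, the output certifies a tropical radius at least as large as the optimal hard margin.*

*Proof.* Apply Theorem 4.2 to the table in Example 2.3. The tropical distance from $x$ to the hyperplane with normal vector $\omega$ is the gap between the two largest entries of $x+\omega$ [20, Proposition 4.4 and Corollary 4.5]. For a correctly classified point, this gap is at most the margin in Example 2.3(a). The last assertion follows from Lemma 4.1. ∎

### 4.2. Deep $\ell_\infty$-distance networks

Theorem 4.2 pays a factor for every gate. In an $\ell_\infty$-distance network of fixed depth, this is needed only in the first layer.

**Theorem 4.4.** *Fix $r$ and $L$. Consider $\ell_\infty$-distance networks with $L$ layers, each of width at most $w$, whose first layer has $r\le w$ neurons. The learning guarantee of Theorem 4.2 holds with sample size and running time polynomial in $d$, $w$, $1/\varepsilon$ and $\log(1/\delta)$.*

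*Proof.* The learning guarantee uses only two properties of the list in step 1: every member has at least $|U|/N$ points, and one member is coherent. We construct such a list with
$$
N=(2d)^rM,\qquad M=(8w^3+1)^{4r^2L}.
$$

Apply Lemma 3.3 to the sum of the first-layer neurons. This gives $(2d)^r$ sets $G$, each with functionals $\lambda_1,\dots,\lambda_r$. For one of them, put $\Delta=\{\pm\lambda_a\pm\lambda_b:a,b\in[r]\}$, so that $|\Delta|\le4r^2$. A *box* is a set
$$\{x\in G:\psi(x)\in I_\psi\text{ for all }\psi\in\Delta\},$$
where the $I_\psi$ are intervals. Since $\Delta=-\Delta$, a nonempty box is determined by the minimum of each $\psi\in\Delta$ on it. So $G$ has at most $m^{4r^2}$ nonempty boxes, and we can enumerate them. Our list consists of all boxes with at least $|U|/N$ points, taken over all the sets $G$.

Fix the offsets, and take the set $G$ that Lemma 3.3 guarantees. We partition it layer by layer. Suppose that, on some box, all neurons up to a given layer have a common active wire. Then each of these neurons equals some $\pm\lambda_a$ plus a constant on the box. Comparing two wires of a neuron in the next layer therefore compares some $\psi\in\Delta$ with a constant.

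There are at most $4w^3$ such comparisons. For each $\psi$, their constants divide the line into at most $8w^3+1$ open intervals and points. Hence the box splits into at most $(8w^3+1)^{4r^2}$ boxes on which every comparison has a constant outcome. On each of these, every neuron of the next layer has a common active wire.

After the last layer, $G$ is partitioned into at most $M$ coherent boxes. The largest has at least $|G|/M\ge|U|/N$ points, so it is in the list. For fixed $r$ and $L$, both $N$ and the length of the list are polynomial. ∎

### 4.3. Label noise

The lists of Section 3 are computed without looking at labels. This lets the method tolerate noise.

**Theorem 4.5.** *Let $C=2$, and let the clean distribution be $0$-realizable. Suppose that each label is flipped independently with probability $\eta(x)\le\eta$, where $\eta<1/2$ is known.*

*(a) In time polynomial in $N$, $|\Psi|$, the size of the architecture, $1/\varepsilon$ and $\log(1/\delta)$, one can find, with probability at least $1-\delta$, a classifier with error at most $\eta+\varepsilon$ on the noisy labels.*

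*(b) If $\eta(x)\equiv\eta$, the learning guarantee of Theorem 4.2 holds for the clean distribution. The time and sample size are then also polynomial in $1/(1-2\eta)$ and $1/\delta$.*

*Proof.* Let $F=f_1-f_2$, and add the gate $z=\max\{F,-F\}$, so that $N(z)\le2N$. Almost surely $F\neq0$ on the sample. If a subset $G$ of the sample is coherent for $z$, then it is coherent for $F$, and one of $\pm F$ is positive on $G$. By Theorem 3.5(b), the same function is positive on the region $R_G=\{h_G\ge0\}\supseteq G$. So the clean label is constant on $R_G$.

We build a decision list. Start with $U$ equal to the whole sample. While $|U|>\varepsilon m/4$, apply Lemma 3.3 to $U$ and $z$. Choose a member $G$ and a label $c$ to minimize the fraction of $U\cap R_G$ whose observed label differs from $c$. Append the rule "on $R_G$, predict $c$", and remove $U\cap R_G$ from $U$. There are at most $T'=\lceil2N\ln(4/\varepsilon)\rceil$ rounds. Give all remaining points label 1.

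For any such list of at most $T'$ rules, consider three events: the list errs; its last rule is the first to apply; its last rule is the first to apply and errs. Each is determined by the labels of the rules and at most $T'|\Psi|$ thresholds on known functionals. These events therefore induce $m^{O(T'|\Psi|)}$ patterns on $2m$ examples.

If a family of events induces at most $\Pi$ patterns on $2m$ examples, then all its empirical probabilities are within $\alpha$ of the true ones, except with probability $4\Pi e^{-\alpha^2m/8}$ [21]. Thus a polynomial sample size gives accuracy $\alpha=\varepsilon^2/(64N)$ with probability at least $1-\delta$.

In a given round, let $G$ be a coherent member, let $c$ be its clean label, and let $R$ be $R_G$ minus the earlier regions. Then $\Pr[x\in R,\ y\ne c]\le\eta\Pr[x\in R]$. The empirical mass of $R$ is at least $|G|/m\geq\varepsilon/(8N)$. So the empirical error rate on $R$ is at most
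$$\eta+2\alpha\cdot 8N/\varepsilon=\eta+\varepsilon/4,$$
and the chosen rule does at least as well. The final list has empirical error at most $\eta+\varepsilon/2$, and true error at most $\eta+\varepsilon$. This proves (a).

For (b), a classifier with clean error $e$ has noisy error $\eta+(1-2\eta)e$. Let $m_0$ be the sample size of Theorem 4.2 for confidence $\delta/3$. Apply (a) with accuracy $\delta(1-2\eta)/(3m_0)$ and confidence $\delta/3$, and use the result to relabel $m_0$ fresh points. Except with probability $2\delta/3$, all their labels are clean. Now run the algorithm of Section 4.1. ∎

### 4.4. Hardness of proper learning

A tropical bisector is learnable by Corollary 4.3. Finding a bisector that fits the data is much harder.

**Theorem 4.6.** *Given points of $\{-1,0,1\}^d$ with labels 1 and 2, it is NP-hard to decide whether there are $a,b\in\mathbb R^d$ such that, in the tropical distance, points with label 1 are strictly closer to $a$ and points with label 2 are strictly closer to $b$. This holds even if satisfiable instances are promised to admit margin $1/8$.*

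*Proof.* We reduce from Monotone 3-SAT, in which each clause has only positive or only negative literals [10, Problem LO2]. Write $\|\cdot\|=\|\cdot\|_{\rm tr}$.

Take three disjoint copies of the formula. Each copy has one coordinate per variable and one reference coordinate $o$. Add two further coordinates $p$ and $q$. For a clause with variable set $V$ in a given copy, put $(P,Q)=(V,\{o\})$ if it is positive and $(P,Q)=(\{o\},V)$ if it is negative. Include the points
$$
x=\mathbf 1_P-\mathbf 1_Q\ \text{ with label 1},\qquad x'=\mathbf 1_P\ \text{ and }\ x''=-\mathbf 1_Q\ \text{ with label 2}.
$$

Suppose that $\sigma$ is a satisfying assignment with values $\pm1$. Let $a=(e_p-e_q)/2$. Let $b=-\sigma/8$ on the variable coordinates of each copy, and $b=0$ elsewhere. Then $\|x-a\|=2$, while a true literal gives $\|x-b\|\ge2+1/8$. Both $x'$ and $x''$ are at distance $3/2$ from $a$ and at most $5/4$ from $b$. So all margins are at least $1/8$.

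Conversely, suppose that $a,b$ classify all the points. Choose one coordinate at which $a$ is minimal and one at which it is maximal. Some copy contains neither. Fix a clause of that copy.

Since $x'\ge x$, the least entry of $x'-a$ is at least that of $x-a$. The two vectors differ only on $Q$. There the entries of $x'-a$ are at most $-\min_ia_i$, which is an entry of $x-a$. Hence $\|x'-a\|\le\|x-a\|$. The symmetric argument gives $\|x''-a\|\le\|x-a\|$.

Let $x-b$ attain its maximum at $i$ and its minimum at $j$. If $j\notin Q$, then $x'_i-x'_j\ge x_i-x_j$, and so
$$
\|x'-b\|\ge\|x-b\|>\|x-a\|\ge\|x'-a\| .
$$
This contradicts the label of $x'$. Thus $j\in Q$, and the same argument with $x''$ gives $i\in P$. Finally,
$$
(x_i-b_i)-(x_j-b_j)=\|x-b\|>\|x-a\|\ge(x_i-a_i)-(x_j-a_j),
$$
so $u=a-b$ satisfies $u_i>u_j$. Declare a variable $v$ of this copy true exactly when $u_v>u_o$. A positive clause then contains the true variable $i$, and a negative clause contains the false variable $j$. The formula is satisfiable. ∎

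By the reduction of Pitt and Valiant [18], no polynomial-time learner can be required to output two tropical prototypes, with ties counted as errors, unless $\mathrm{NP}=\mathrm{RP}$.

### 4.5. Hardness with unboundedly many prototypes

It remains to ask whether $r$ must be bounded. We use the following result, whose assumption is that for every constant $s>1$, Goldreich's local generator with some constant-arity predicate is pseudorandom when it stretches $n$ bits to $n^s$ bits.

**Theorem 4.7** ([6, Theorem 3.1])**.** *Under this assumption, for every $r(n)\to\infty$, no polynomial-time algorithm PAC learns DNF formulas with $n$ variables and $r(n)$ terms, even improperly.*

**Theorem 4.8.** *Under the same assumption, for every $r(d)\to\infty$, none of the following is PAC learnable in polynomial time, even with two classes and margin at least 1:*

*(a) classifiers with $r(d)$ prototypes per class, in the $\ell_\infty$ or tropical distance;*

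*(b) two-layer $\ell_\infty$-distance networks with $r(d)$ neurons in the first layer.*

*Proof.* Encode inputs as $x\in\{\pm1\}^n$, with an extra coordinate $x_0=0$. For each term of a DNF formula, take a prototype whose entry is $2$ at positive literals, $-2$ at negative literals and $0$ elsewhere. Its $\ell_\infty$ distance from $x$ is 1 if the term is satisfied and 3 otherwise. Give these prototypes label 1. Give label 2 to the prototype $2e_0$, whose distance from $x$ is always 2. This classifier computes the formula with margin 1.

The map $v\mapsto(v,-v)$ turns $\ell_\infty$ distances into tropical distances twice as large. This gives the tropical case of (a).

For (b), let the first layer compute the $\ell_\infty$ distances to the prototypes, all of which lie in $[1,3]$. Following [23], give the output neuron of class $c$ weight 10 on the prototypes of that class, weight 0 on the others, and bias $-10$. It computes minus the least distance to class $c$.

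In each case the dimension is $O(n)$ and the number of terms can tend to infinity, so Theorem 4.7 applies. ∎

Under this assumption, Corollary 4.3 and Theorem 4.8 determine the threshold: tropical and $\ell_\infty$ prototype classifiers are learnable in polynomial time for every bounded number of prototypes per class, and for no number that tends to infinity. The same holds for the first-layer width of two-layer $\ell_\infty$-distance networks. We do not treat agnostic learning, or mistake bounds in the online model [19].
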